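\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\hP}{\widehat P}
\newcommand{\hE}{\widehat E}
\newcommand{\REM}{\rho_{\mathrm{REM}}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\uV}{\underline V}

\begin{document}
\begin{frontmatter}

\title{Participation ratio of compound Poisson motion:
Limits of the Random Energy Model analogy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Angeletti, M\'ezard, Bertin and Abry compared the mean participation ratio of
compound Poisson motion with the formula of the Random Energy Model (REM), and
found an imperfect agreement. We determine how far this formula is from the
truth. The process is observed at dyadic scales $a$ over one integral scale.
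Its log-multipliers are non-lattice with all exponential moments, and its
critical order satisfies $1<q^*<\infty$. We prove:
i) at every order $q>q^*$ the mean participation ratio converges as $a\to0$, and
the limit is strictly smaller than the REM value;
ii) for bounded orders, the limit is bounded below and above by constant
multiples of the \emph{square} of the REM value, so that it vanishes like
$(q-q^*)^2$ instead of $q-q^*$;
iii) at $q=q^*$ it decays like $1/|\ln a|$, with an explicit crossover function
between this regime and the preceding one.
\end{abstract}

\begin{keyword}
Multifractal analysis, linearization effect, compound Poisson motion,
Random Energy Model, participation ratio, finite-size scaling.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Multifractal analysis relies on sums of $q$-th powers of the increments
$T(a,t)=X(t+a)-X(t)$ of a signal. Above a critical order $q^*$, these sums no
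longer reflect the moments of the increments, and their scaling exponents become
linear in $q$ \cite{Molchan,OW}. Angeletti, M\'ezard, Bertin and Abry \cite{AMBA}
interpreted this linearization effect, for compound Poisson motion (CPM), as the
glass transition of the Random Energy Model (REM) \cite{Derrida}. To test the
analogy beyond exponents, they measured the participation ratio
\begin{equation}
\rho(a,q,p)=\frac{\sum_k T(a,ka)^{qp}}{\big(\sum_k T(a,ka)^q\big)^p},\qquad p>1,
\end{equation}
and compared its mean with the REM value \cite{MPSTV},
\begin{equation}\label{eq-rem}
\REM(q,p)=\frac{\Gamma(p-q^*/q)}{\Gamma(p)\,\Gamma(1-q^*/q)},\qquad q>q^*.
\end{equation}
Their simulations followed Eq.~(\ref{eq-rem}) only approximately. They named two
possible causes, the marginal law of the increments and their correlations, and
did not decide between them.

Much has been learned since about log-correlated models. For branching random
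walks and the two-dimensional Gaussian free field, extreme values come in
clusters, and the REM describes the total weights of the clusters
\cite{Madaule,BRV,BL}; see also \cite{DS,CFL} for the physical picture. A correction
to Eq.~(\ref{eq-rem}) by a cluster factor is therefore expected at fixed $q$.
Near the transition, the closest results are the following. Pain \cite{Pain}
found the near-critical size of the partition function of a branching random
walk, and the integral in our crossover formula already appears there as a
normalization. For branching Brownian motion, the cluster estimates of \cite{CHL}
imply that the mean weight of a cluster diverges at the transition. This
suggests a quadratic onset, and Bonnefont, Pain and Zindy \cite{BPZ} studied the
effect of these clusters on the two-temperature overlap and on the temperature
susceptibility. Monthus and Garel \cite{MG} observed numerically that, on a tree
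of depth $N$, the critical mean participation ratio decays like $1/N$, against
$N^{-1/2}$ in the REM. The high-temperature phase is the subject of
\cite{Fyodorov,Wong}.

The goal of this contribution is to find the law that replaces
Eq.~(\ref{eq-rem}) for CPM, uniformly down to $q=q^*$, under the assumptions of
Section~\ref{sec-def}. We are not aware of an earlier proof of the crossover
formula for the participation ratio in any log-correlated model. The results
above do not apply to CPM, which is neither Gaussian nor built on a tree, and we
do not use them. We use the classical change of measure of \cite{KP,Lyons} and
standard estimates on random walks. We then show that the mean participation
ratio factorizes into a large-scale term and a small-scale term. The former does
not depend on $p$, so the identity $\rho=1$ at $p=1$ eliminates it. No limit
theorem for the extremes is needed.

\section{Compound Poisson cascades}

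\subsection{Definition and assumptions}\label{sec-def}

We observe the CPM of \cite{BM,BacryMuzy,AMBA} on one integral scale $[0,1]$, and
use its representation in \cite[Sections 1.3 and 1.5]{BJ}. A \emph{multiplier}
is an interval $[t-r/2,t+r/2]$ carrying a weight $W>0$. The intervals form a
Poisson process of intensity $c_0r^{-2}dt\,dr$, $r>0$, restricted to those with at
least one endpoint in $[0,1]$. The weights are independent and identically
distributed. Let $Q_r(t)$ be the product of the weights of the multipliers of
length at least $r$ that cover $t$, divided by its mean. Then
$X(t)=\lim_{r\to0}\int_0^tQ_r$. Writing $\langle\cdot\rangle$ for expectation, set
\[
\lambda(q)=q+c_0\big[1-\langle W^q\rangle-q(1-\langle W\rangle)\big].
\]
We assume throughout:
\begin{itemize}
\item[(H1)] $\langle W^r\rangle<\infty$ for all real $r$;
\item[(H2)] the law of $\ln W$ is not carried by $h\mathbb Z$ for any $h>0$;
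\item[(H3)] the equation $1+q\lambda'(q)-\lambda(q)=0$ has a root $q^*\in(1,\infty)$.
\end{itemize}
Every non-degenerate CPM with lognormal weights satisfies these conditions.
The scale is always $a=2^{-N}$, and $\rho$ involves the $2^N$ increments over the
dyadic intervals of length $a$, which we call \emph{cells}.

By (H3), $\lambda'(1)>0$, and $(\lambda(q)-1)/q$ increases on $(0,q^*)$, so that
$\lambda(q^*)>1$. Hence $Z=X(1)$ is positive, has mean $1$, and has a finite moment
of some order larger than $q^*$ \cite[Theorems 1.1, 1.2 and 1.5]{BJ}.

\subsection{Scaling properties}

For an interval $u\subset[0,1]$, let $\cC(u)$ be the set of multipliers that
contain $u$, and $\cE(u)$ the set of those with an endpoint in $u$. The set
$\cC(u)$ has intensity $c_0\ln(1/|u|)$. Let $Q(u)$ be the product of its weights,
divided by its mean. The increment of $X$ over $u$ is $T(u)=|u|Q(u)Z(u)$, where
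$Z(u)$ is the total mass of a rescaled copy of the process built from $\cE(u)$
\cite[Eq.~(1.12)]{BJ}. Define
\[
e^{-V(u)}=\frac{|u|\,Q(u)^{q^*}}{\langle Q(u)^{q^*}\rangle},\qquad
\chi(u)=\frac{Z(u)^{q^*}}{\langle Z^{q^*}\rangle},\qquad
w(u)=e^{-V(u)}\chi(u)=\frac{|u|^{1-\lambda(q^*)}T(u)^{q^*}}{\langle Z^{q^*}\rangle}.
\]
Then $\langle w(u)\rangle=|u|$. For $q\ge q^*$, put
\[
\beta=q/q^*=1+\eps,\qquad Y=Y_N=\Big(\sum_Iw(I)^\beta\Big)^{1/\beta},\qquad
\cI_N(\beta,s)=\Big\langle\sum_I\big(w(I)/Y\big)^{1+s}\Big\rangle,
\]
where the sums run over cells. Thus
\begin{equation}\label{eq-two}
\langle\rho(a,q,p)\rangle=\cI_N(\beta,\beta p-1),\qquad \cI_N(\beta,\eps)=1.
\end{equation}
For a dyadic interval $u$ of generation $j\le N$, let
$Y(u)=e^{V(u)}(\sum_{I\subset u}w(I)^\beta)^{1/\beta}$. It depends only on $\cE(u)$
and has the law of $Y_{N-j}$. Note that $\langle Y_n\rangle\le1$.

\subsection{The random walk along a marked cell}\label{sec-walk}

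Define a probability $\hP$ on configurations with a marked cell $I$ by
$\hE[F]=\langle\sum_Iw(I)F(I)\rangle$. Write $w=w(I)$ and $\chi=\chi(I)$. Let
$u_0\supset\dots\supset u_N=I$ be the dyadic intervals containing $I$, and
$V_j=V(u_j)$.

Under $\hP$, the cell $I$ is uniform. Given $I$, the multipliers of $\cC(I)$ form a
Poisson process whose intensity is multiplied by $W^{q^*}$. They are independent
of the other multipliers, whose law acquires the density $\chi$. In particular
$\ln\chi$ has exponential tails, and $(V_j)$ is a random walk independent of $I$
and of the multipliers outside $\cC(I)$. Its steps satisfy
\[
\log_2\hE\,e^{-tV_1}=1-(1+t)(1-\lambda(q^*))-\lambda((1+t)q^*).
\]
So they have all exponential moments, they are centred by (H3), and they are
non-lattice by (H2). Their variance is $\sigma^2=q^{*2}|\lambda''(q^*)|\ln2$.

The weight $w$ is the product of $e^{-V_j}$ and of a function of $I$ and
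$\cE(u_j)$. This gives a \emph{Markov property}. The configuration inside $u_j$,
made of the traces of $\cE(u_j)$ and of the marked cell, has after rescaling the
law $\hP$ with $N-j$ generations. It is independent of $u_j$ and of the
multipliers outside $\cE(u_j)$.

\section{Participation ratio beyond the critical order}

\subsection{Main results}

\begin{theorem}\label{th1}
Assume (H1)--(H3). For all $q>q^*$ and $p>1$, the limit
$\rho_\infty(q,p)=\lim_{N\to\infty}\langle\rho(2^{-N},q,p)\rangle$ exists, and
\[
0<\rho_\infty(q,p)<\REM(q,p).
\]
For all $q_1,p_1$, there are $c,C>0$ such that, for $q^*<q\le q_1$ and $1<p\le p_1$,
\[
c\,\REM(q,p)^2\le\rho_\infty(q,p)\le C\,\REM(q,p)^2 .
\]
Moreover $\rho_\infty/\REM^2\to1$ as $(q,p)\to(q^*,1)$.
\end{theorem}

The limit is identified in Eq.~(\ref{eq-limit}). To describe finite scales, let
\[
\cG(t,a)=\int_0^\infty x\exp\Big(-tx-\frac{x^2}{2|\lambda''(q^*)\ln a|}\Big)dx .
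\]
We write $f\asymp g$ when $f/g$ stays between two positive constants.

\begin{theorem}\label{th2}
Assume (H1)--(H3), and let $a=2^{-N}\to0$ and $q\ge q^*$.
\begin{itemize}
\item[(a)] Uniformly for bounded $q$ and bounded $p\ge1$,
\[
\langle\rho(a,q,p)\rangle\asymp
\Big(\frac{q-q^*+|\ln a|^{-1/2}}{qp-q^*+|\ln a|^{-1/2}}\Big)^2 .
\]
\item[(b)] For each $p>1$ there is $K_p\in(0,\infty)$ such that, if $q\to q^*$ at
any speed,
\[
\langle\rho(a,q,p)\rangle\sim K_p/\cG(q-q^*,a).
\]
In particular $\langle\rho(a,q^*,p)\rangle\sim K_p/|\lambda''(q^*)\ln a|$. Also
$\rho_\infty(q,p)\sim K_p(q-q^*)^2$ as $q\downarrow q^*$.
\item[(c)] If $q\to q^*$ and $p\downarrow1$ at any speeds, then
$\langle\rho(a,q,p)\rangle\sim\cG(qp-q^*,a)/\cG(q-q^*,a)$.
\item[(d)] Let $\pi_I=T(I)^q/\sum_{I'}T(I')^q$. If $q\to q^*$ and
$(q-q^*)^2|\ln a|\to\infty$, then
$\langle-\sum_I\pi_I\ln\pi_I\rangle\sim2q^*/(q-q^*)$.
\end{itemize}
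\end{theorem}

In the proofs, $\beta\in[1,\beta_1]$ and $s\in[0,s_1]$, with arbitrary fixed bounds
such that $s_1\ge\beta_1$. All estimates are uniform in $\beta$ and $s$. The
constants $c,C$ may change from line to line. We set
\[
L=\ln^2N,\qquad H_s=(s+N^{-1/2})^{-1},\qquad \mu_N=N^{-3/2}H_\eps^2,
\]
so that $cN^{-3/2}\le\mu_N\le N^{-1/2}$. A quantity is \emph{negligible} if it is
$O(N^{-r})$ for every $r$. \emph{Deleting} multipliers means replacing their
weights by $1$, without changing the normalizing constants. The random walk
estimates that we need are gathered in \ref{app-rw}.

\subsection{Contributions of the successive scales}

Let $v_j=u_{j-1}\setminus u_j$ and $\xi_j=e^{V_j-V(v_j)}Y(v_j)$. Then
\begin{equation}\label{eq-spine}
Y^\beta=w^\beta+\sum_{j=1}^N\big(e^{-V_j}\xi_j\big)^\beta .
\end{equation}
The $\xi_j$ are not independent of the walk, because multipliers straddle the
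dyadic boundaries. Let $\xi_j^\circ$ be the value of $\xi_j$ after deletion of
$\cC(I)$. The $\xi_j^\circ$ are independent of the walk.

\begin{lemma}\label{lem-xi}
There are functions $d_j$ of $I$, and random variables
$\Delta_j\ge|\ln\xi_j-\ln\xi_j^\circ|$, such that $\hP(d_j>t)\le2e^{-t}$ and
$\hE[e^{r\Delta_j}\mid I]\le e^{C_rd_j}$ for all $r>0$. For every real interval $J$,
\[
\hP\big(\mathrm{dist}(\ln\xi_j,J)>t\big)\le Ce^{-ct}+CP(\ln Y_{N-j}\notin J)^c,
\]
and the same holds for $\xi_j^\circ$.
\end{lemma}

\begin{proof}
Let $K$ be the smallest interval containing $I$ and the midpoint of $u_{j-1}$. A
multiplier of $\cC(I)\setminus\cC(K)$ neither meets $v_j$ nor contains $u_j$, so it
does not affect $\xi_j$. A multiplier of $\cC(u_{j-1})$ cancels in $\xi_j$. Any other
multiplier of $\cC(I)$ changes $\ln\xi_j$ by at most $q^*|\ln W|$. We can thus take
for $\Delta_j$ the sum of $q^*|\ln W|$ over $\cC(K)\setminus\cC(u_{j-1})$. This set
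has intensity $c_0d_j$, with $d_j=\ln(|u_{j-1}|/|K|)$. The first two bounds follow
from the uniformity of $I$ and from (H1). They also hold under the law $P'$ that
chooses $I$ uniformly and independently of the multipliers. So $\Delta_j$ has
exponential tails under both laws, uniformly in $j$ and $N$.

Under $P'$, the difference $V_j-V(v_j)$ has exponential tails, and $Y(v_j)$ has the
law of $Y_{N-j}$. The last bound therefore holds under $P'$ for $\xi_j$, hence for
$\xi_j^\circ$. On functions of $I$ and of the multipliers outside $\cC(I)$, the
density of $\hP$ with respect to $P'$ is $\chi$, which has a moment of order larger
than $1$. H\"older's inequality gives the bound under $\hP$ for $\xi_j^\circ$, hence
for $\xi_j$.
\end{proof}

\subsection{Lower bound on the structure function}

The denominator of $\rho$ is controlled by the next result, proved in
\ref{app-lower}.

\begin{proposition}\label{prop-lower}
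For all $r,\delta>0$ and $N\ge1$,
$\langle(\mu_N/Y_N)^r\rangle\le C_{r,\delta}N^\delta$.
\end{proposition}

It follows that $P(|\ln Y_n|>t)\le C(1+n)^2e^{-t}$. By Lemma~\ref{lem-xi}, the event
\[
\Omega=\big\{|\ln\chi|\le L/2,\quad |\ln\xi_j|\le L/2\ \text{ and }\
|V_j-V_{j-1}|\le L/2\ \text{ for }1\le j\le N\big\}
\]
has a complement of negligible $\hP$-probability.

\subsection{The cluster around a cell}

Let $U_i=V_{N-i}-V_N$ be the reversed walk, and $M_n=-\min_{0\le i\le n}U_i$. The
weight of the neighbourhood $u_{N-n}$ of $I$, relative to that of $I$, is measured by
$R_n\ge1$, where
\begin{equation}\label{eq-R}
R_n^\beta=\sum_{I'\subset u_{N-n}}\Big(\frac{w(I')}{w}\Big)^\beta
=1+\sum_{i<n}\Big(\frac{e^{-U_i}\xi_{N-i}}{\chi}\Big)^\beta .
\end{equation}
By the Markov property, the law of $(R_n,\chi,U_0,\dots,U_n)$ does not depend on
$N\ge n$, and this vector is independent of the later steps of $U$. On $\Omega$,
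Eq.~(\ref{eq-R}) gives
\begin{equation}\label{eq-RM}
|\ln R_n-M_n|\le2L,\qquad n\le N.
\end{equation}
For $s>0$, put $D=2L+L/s$. On $\Omega\cap\{M_n>D\}$ we have $R_n^{-s}\le e^{-L}$.
Eq.~(\ref{A1}) then yields
\begin{equation}\label{eq-Rs}
\hE R_n^{-s}\le CLs^{-1}n^{-1/2},\qquad1\le n\le N.
\end{equation}
Define $\Phi_n(\beta,s)=\hE[R_n^{-s}U_n^+]$.

\begin{proposition}\label{prop-phi}
For $s>0$, the limit $\Phi=\lim_n\Phi_n$ exists, and
$|\Phi-\Phi_n|\le Cs^{-2}n^{-1/2}\ln^4n$ for $n\ge2$. The function $\Phi$ is
continuous, positive, and strictly decreasing in $s$. As $s\to0$,
$s\Phi(\beta,s)\to1$ uniformly in $\beta\in[1,\beta_1]$.
\end{proposition}

\begin{proof}
Let $n\le N\le2n$. The following inequalities hold up to negligible terms. Since
$R_N\ge R_n$, Eq.~(\ref{A3}) gives
\[
\Phi_N\le\hE[R_n^{-s}(U_N+D);M_N\le D]\le\hE[R_n^{-s}(U_n+D+C);M_n\le D]
\le\Phi_n+CD^2n^{-1/2}.
\]
If $\Omega$ holds and $U_i\ge2L$ for $n\le i\le N$, then $R_N\le R_n+Ne^{-L}$. So
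Eq.~(\ref{A3}) also gives
\[
\Phi_N\ge\hE\big[R_n^{-s}(U_N-2L);\min_{n\le i\le N}U_i\ge2L\big]
\ge\hE[R_n^{-s}(U_n-2L)^+]\ge\Phi_n-2L\,\hE R_n^{-s}.
\]
With Eq.~(\ref{eq-Rs}), we get $|\Phi_N-\Phi_n|\le CL^2s^{-2}n^{-1/2}$. Summation over
dyadic blocks proves the convergence and its rate. Each $\Phi_n$ is continuous,
hence so is $\Phi$.

Now let $s\to0$ and $n=N=\lceil s^{-6}\rceil$. Then $\Phi=\Phi_n+o(1)$ and $sL\to0$.
By Eq.~(\ref{eq-RM}), $\Phi_n=(1+o(1))\hE[e^{-sM_n}U_n^+]+o(1)$. By
Eqs.~(\ref{A1}) and (\ref{A3}),
$\hE[U_n^+;M_n\le z]=z+O(1+z(1+z)n^{-1/2})$ for $z\ge0$. Therefore
\[
\hE[e^{-sM_n}U_n^+]=\int_0^\infty se^{-sz}\,\hE[U_n^+;M_n\le z]\,dz=s^{-1}+O(1).
\]

Finally, $\Phi_n(\beta,\cdot)$ is the Laplace transform of a measure on
$[0,\infty)$, because $\ln R_n\ge0$. The same is true of its limit
\cite[Section XIII.1]{Feller}. Since $\Phi\to\infty$ as $s\to0$, the limiting measure
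charges $(0,\infty)$. Hence $\Phi$ is positive and strictly decreasing in $s$.
\end{proof}

\subsection{Separation of large and small scales}

Let $b(\beta,s)=\beta^{-1}B(s/\beta,1/\beta)$, where $B$ is the Beta function, and
\[
\Psi_N(\beta,s)=
\begin{cases}
b(\beta,s)\,\Phi(\beta,s)&\text{if }s\ge N^{-1/10},\\[2pt]
\int_0^\infty y\,e^{-sy-y^2/(2\sigma^2N)}\,dy&\text{if }s<N^{-1/10}.
\end{cases}
\]
Both $b$ and $\Phi$ are $\asymp1/s$, and both are $\sim1/s$ as $s\to0$. Hence
\begin{equation}\label{eq-Psi}
\Psi_N(\beta,s)\asymp H_s^2,\qquad
\Psi_N(\beta,s)\sim q^{*2}\,\cG(q^*s,a)\quad\text{as }s\to0,\ N\to\infty .
\end{equation}
The main step is the following factorization, proved in \ref{app-fact}.

\begin{proposition}\label{prop-fact}
There are numbers $\Lambda_N(\beta)\ge0$, independent of $s$, such that
\[
\cI_N(\beta,s)=N^{-3/2}\,\Psi_N(\beta,s)\big[(1+o(1))\Lambda_N(\beta)+o(1/\mu_N)\big]
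\]
as $N\to\infty$, uniformly in $\beta\in[1,\beta_1]$ and $s\in[0,s_1]$.
\end{proposition}

\subsection{Proof of the theorems}

Take $s=\eps$ in Proposition~\ref{prop-fact}. The left-hand side equals $1$ by
Eq.~(\ref{eq-two}), and $N^{-3/2}\Psi_N(\beta,\eps)\asymp\mu_N$. Thus
$\Lambda_N\sim N^{3/2}/\Psi_N(\beta,\eps)\asymp1/\mu_N$. Substituting this back gives,
uniformly in $\beta$ and $s$,
\begin{equation}\label{eq-master}
\cI_N(\beta,s)\sim\Psi_N(\beta,s)/\Psi_N(\beta,\eps).
\end{equation}

Let $s=\beta p-1$. For $q>q^*$, we have $b(\beta,s)/b(\beta,\eps)=\REM(q,p)$. Hence
\begin{equation}\label{eq-limit}
\rho_\infty(q,p)=\REM(q,p)\,\frac{\Phi(\beta,\beta p-1)}{\Phi(\beta,\beta-1)} .
\end{equation}
The last fraction lies in $(0,1)$ by Proposition~\ref{prop-phi}. Each of the two
factors is $\asymp\eps/s$, and is $\sim\eps/s$ as $s\to0$. This proves
Theorem~\ref{th1}.

Parts (a) and (c) of Theorem~\ref{th2} follow from Eqs.~(\ref{eq-Psi}) and
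(\ref{eq-master}). Part (b) follows from the same equations and
Eq.~(\ref{eq-limit}). Indeed $\Phi$ is continuous and $b(1,p-1)=1/(p-1)$, so that
\[
K_p=\frac{\Phi(1,p-1)}{(p-1)\,q^{*2}} .
\]
In the regime of part (d), the convex functions $t\mapsto\cI_N(\beta,\eps t)$
converge to $t^{-2}$ on $(0,\infty)$. Their derivatives at $t=1$ therefore converge
to $-2$. These derivatives equal $(\eps/\beta)\langle\sum_I\pi_I\ln\pi_I\rangle$,
which proves (d).\qed

\subsection{Comments on the results}

i) The gap with Eq.~(\ref{eq-rem}) does not close with the sample size. For fixed
$p$, the REM overestimates the limit by a factor of order $1/(q-q^*)$ as
$q\downarrow q^*$. Table~\ref{tab} compares the two models.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
\hline\hline
 & REM & CPM\\
\hline
Limit of $\langle\rho\rangle$, $q\downarrow q^*$, fixed $p$ &
$(q-q^*)/((p-1)q^*)$ & $K_p(q-q^*)^2$\\
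Limit of $\langle\rho\rangle$, $(q,p)\to(q^*,1)$ &
$(q-q^*)/(qp-q^*)$ & $(q-q^*)^2/(qp-q^*)^2$\\
Mean entropy, $|\ln a|^{-1/2}\ll q-q^*\ll1$ & $q^*/(q-q^*)$ & $2q^*/(q-q^*)$\\
\hline\hline
\end{tabular}
\caption{\label{tab}{\bf REM vs.\ CPM.} Leading behaviour above the critical order.
The REM column is obtained from Eq.~(\ref{eq-rem}) and its derivative at $p=1$.}
\end{table}

ii) Of the two causes proposed in \cite{AMBA}, correlations alone are responsible.
Indeed, Stone's local limit theorem \cite{Stone} gives
\[
2^NP\big(w(I)>t/\sqrt N\big)=\hE\big[w^{-1};w>t/\sqrt N\big]\to\frac1{t\sigma\sqrt{2\pi}},
\]
with a bound $C/t$ valid for all $t>0$. Take $2^N$ \emph{independent} copies of
$\sqrt N\,w(I)$. They converge to a Poisson process of intensity proportional to
$t^{-2}dt$. For $\beta>1$, those smaller than $t$ contribute $O(t^\eps)$ in mean to the
sum of $\beta$-th powers. This is the limit that defines the frozen REM, and it
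yields Eq.~(\ref{eq-rem}) exactly.

iii) The crossover takes place at $q-q^*\asymp|\ln a|^{-1/2}$. Monthus and Garel
\cite{MG} attributed the $1/N$ decay that they saw on trees to a second
finite-size exponent, assuming a linear onset. For CPM the same decay holds with a
single finite-size exponent, because the onset is quadratic.

iv) The ratio $\rho$ is non-decreasing in $q$, by convexity of
$q\mapsto\ln\sum_IT(I)^q$. So $\langle\rho\rangle=O(1/|\ln a|)$ for $0<q\le q^*$ and
fixed $p>1$. The REM prediction of a zero limit below $q^*$ is thus correct.

v) The change of exponent comes from the factor $x$ in $\cG$. An increment carries a
visible share of the sum only if the intervals containing it have no much larger
weight. Its walk must then stay above a barrier, and the probability of ending at
a large distance $x\ll\sqrt N$ from that barrier grows linearly in $x$.

\section{Discussion and conclusion}

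The REM analogy of \cite{AMBA} locates the transition of CPM correctly, but it does
not extend to the participation ratio. Under (H1)--(H3), the REM formula is a strict
upper bound at every $q>q^*$, and for bounded orders its square is a lower bound of
the correct order. The formula of Theorem~\ref{th2}(c) depends on the process only
through $q^*$ and $\lambda''(q^*)$. It could therefore be used in tests that have no
adjustable amplitude.

We have not obtained $\Phi$ or $K_p$ in closed form. We have also not treated lattice
weights, such as those of log-Poisson cascades, or wavelet coefficients in place
of increments.

\appendix

\section{Random walk estimates}\label{app-rw}

Write $\uV_n=\min_{0\le j\le n}V_j$. For $x,y\ge0$ and $n\ge0$, the walk $V$, and
likewise $U$, satisfies
\begin{gather}
\hP(\uV_n\ge-x)\le C(1+x)(1+n)^{-1/2},\label{A1}\\
\hP(\uV_n\ge-x,\ x+V_n\in[y,y+1])\le C(1+x)(1+y)(1+n)^{-3/2},\label{A2}\\
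x\le\hE[x+V_n;\uV_n\ge-x]\le x+C.\label{A3}
\end{gather}
The first two bounds hold for every centred walk of finite positive variance
\cite{Kozlov,AS}. The third follows from optional stopping, since the mean overshoot
is bounded uniformly in $x$ when the steps have a third moment (apply \cite{Lorden}
to the ladder heights).

We also use the conditioned local limit theorem for centred non-lattice walks, in
the form given by \cite[Theorems 1.2 and 1.4]{GX}; see also \cite{Doney}. Fix $h>0$,
and let $n,x,y\to\infty$ with $x=o(\sqrt n)$ and $y=O(\sqrt n)$. Then
\begin{equation}\label{A4}
\hP(\uV_n\ge-x,\ x+V_n\in[y,y+h))\sim\kappa\,h\,x\,y\,n^{-3/2}e^{-y^2/(2\sigma^2n)},
\qquad\kappa=\sqrt{2/\pi}\,\sigma^{-3}.
\end{equation}
We have replaced the harmonic function of \cite{GX}, which is $x+O(1)$, by $x$.

Let $\omega_s(v)=\min(1,e^{-s(v-3L)})$. For $|v|\le3L$, $n\le N$ and $N$ large,
\begin{equation}\label{A5}
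\hE[\omega_s(v+V_n);v+\uV_n\ge-3L]\le L^C\min\{(1+n)^{-1/2},H_s^2(1+n)^{-3/2}\}.
\end{equation}
Indeed, Eq.~(\ref{A1}) gives the bound $CL(1+n)^{-1/2}$. Summing Eq.~(\ref{A2}) over
$y$ gives $CL(L+1/s)^2(1+n)^{-3/2}$. It remains to note that
$\min\{N,(L+1/s)^2\}\le CL^2H_s^2$.

Next set $e_j=\hE[\omega_s(V_N);\uV_N\ge-3L,\ V_j\le3L]$. By Eq.~(\ref{A2}) and the
Markov property at time $j$, $e_j$ is at most $CL^3(1+j)^{-3/2}$ times the right-hand
side of Eq.~(\ref{A5}) with $n=N-j$. Hence, for $1\le j_0\le N/2$,
\begin{equation}\label{A6}
\sum_{j_0\le j\le N-j_0}e_j\le L^Cj_0^{-1/2}N^{-3/2}H_s^2,\qquad
\sum_{N/2\le j\le N}e_j\le L^CN^{-3/2}H_s .
\end{equation}

\section{Proof of Proposition \ref{prop-lower}}\label{app-lower}

We show that $Y$ has the right size with a probability that is not too small, and
then amplify this probability. Both steps are adapted from classical arguments for
branching random walks \cite{HS}. We start with the amplification.

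\begin{lemma}\label{lem-amp}
If $P(Y_n\ge y)\ge\pi>0$, then $\langle(y/Y_n)^r\rangle\le C_r\pi^{-C_r}$ for every
$r>0$, with $C_r$ independent of $n$, $y$ and $\pi$.
\end{lemma}

\begin{proof}
Increments are additive and $q\ge1$, so refining the partition decreases
$\sum_IT(I)^q$. Thus $Y_{n+1}\le CY_n$.

For $t\ge1$, let $k=\lceil\log_2(4t^2/\pi)\rceil$, and work with $n+k$ generations.
Choose $2^{k-1}$ pairwise non-adjacent dyadic intervals $u$ of generation $k$. Let
$\Gamma(u)$ be the sum of $q^*|\ln W|$ over the multipliers of length at least $2^{-k}$
that meet $u$. These have intensity at most $c_0(k\ln2+2)$. Hence
\[
P\big(\max_u\Gamma(u)>t\big)\le\eta:=e^{C_rk-rt}.
\]
Let $Y'(u)$ be the value of $Y(u)$ after deletion of these multipliers. The $Y'(u)$
are independent. Moreover $|\ln Y(u)-\ln Y'(u)|\le\Gamma(u)$ and
$|V(u)|\le Ck+\Gamma(u)$.

If $\eta\le\pi/2$, each $Y'(u)$ is at least $ye^{-t}$ with probability at least $\pi/2$.
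All of them fail to be so with probability at most $e^{-t^2}$. Since
$C^kY_n\ge Y_{n+k}\ge e^{-V(u)}Y(u)$, we obtain
\[
P(Y_n<ye^{-3t-Ck})\le2\eta/\pi+e^{-t^2}.
\]
This bound is trivial if $\eta>\pi/2$. Now $k\le C(1+\ln t+\ln(1/\pi))$ and $r$ is
arbitrary, so integration over $t$ proves the lemma.
\end{proof}

\emph{Step 1: an upper tail.} Let $N/2\le n\le N$ and $y=t\mu_N$, with $t\ge1$. By
Markov's inequality, the probability that $V(u)<-3L$ for some dyadic $u$ of
generation at most $N$ is at most $Ne^{-3L}$. Moreover
\[
\mathbf 1_{\{Y_n>y\}}\le\sum_I\min\{1,(w(I)/y)^\beta\}
\le y^{-1}\sum_Iw(I)\min\{1,(w(I)/y)^\eps\}.
\]
The last minimum is at most $\omega_\eps(V(I))$ when $\chi(I)\le e^L$. So
Eq.~(\ref{A5}) gives, up to a negligible term,
\begin{equation}\label{eq-up}
P(Y_n>t\mu_N)\le y^{-1}\hE[\omega_\eps(V_n);\uV_n\ge-3L]\le L^C/t .
\end{equation}

\emph{Step 2: a favourable event for the walk.} Put $\ell=-\ln\mu_N$, $H=H_\eps$ and
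$j_0=\lceil L^{C_0}\rceil$. Let $G'$ be the event
\[
V_j\ge-\ln L\ \ (j\le N-j_0),\qquad V_j\ge\ell\ \ (j\ge N-j_0),\qquad V_N\le\ell+H+2 .
\]
Take an integer $z\in[1,\lceil H\rceil]$, and condition on $U_0,\dots,U_{j_0}$. Suppose
that $M_{j_0}\le z$ and $U_{j_0}\le\sqrt N$. By Eq.~(\ref{A4}) with $x=\ln L$, the
conditional probability of $G'\cap\{V_N\in[\ell+z,\ell+z+1)\}$ is at least
$cN^{-3/2}(z+U_{j_0})$. We average with Eq.~(\ref{A3}), the event $U_{j_0}>\sqrt N$
having a negligible effect. Summing over $z$ gives $\hP(G')\ge c\mu_N$.

Let $G=G'\cap\{V_j>3L\text{ for }j_0\le j\le N-j_0\}$. On $G'$ we have
$\omega_\eps(V_N)\ge c$. So Eq.~(\ref{A6}) gives
$\hP(G'\setminus G)\le L^Cj_0^{-1/2}\mu_N$. For $C_0$ large, $\hP(G)\ge c\mu_N$.

\emph{Step 3: the other cells.} Let $E$ be the event that $1/L\le\chi\le L$ and
\[
d_j\le C_1\ln L,\ \ \xi_j^\circ\le L^{C_1}\mu_N\quad(j\le j_0),\qquad
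d_j\le C_1\ln L,\ \ \xi_j^\circ\le L^{C_1}\quad(j\ge N-j_0).
\]
By Lemma~\ref{lem-xi}, Eq.~(\ref{eq-up}) and $\langle Y_n\rangle\le1$, we have
$\hP(E)\to1$ if $C_1$ is large. The event $E$ is independent of the walk, so
$\hP(G\cap E)\ge c\mu_N$.

Fix $\delta>0$. For $j\le j_0$ or $j\ge N-j_0$, Lemma~\ref{lem-xi} gives
$\hP(E,\Delta_j>\delta\ln N)\le L^{C_rC_1}N^{-r\delta}$ for every $r$, which is
negligible. The same lemma and $\langle Y_n\rangle\le1$ show that
$\hP(\max_j\xi_j>e^L)$ is negligible. On $G\cap E$, outside these events,
Eq.~(\ref{eq-spine}) yields
\[
Y\le w+\sum_je^{-V_j}\xi_j\le L^CN^\delta\mu_N+Ne^{-2L}\le N^{2\delta}\mu_N .
\]
There we also have $w^\eps\ge(\mu_Ne^{-H-2}/L)^\eps\ge L^{-C}\mu_N^\eps$. Therefore
\[
\langle Y^\beta;Y\le N^{2\delta}\mu_N\rangle=\hE[w^\eps;Y\le N^{2\delta}\mu_N]
\ge L^{-C}\mu_N^\beta .
\]
The event $Y<N^{-\delta}\mu_N$ contributes at most $N^{-\delta}\mu_N^\beta$ to the
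left-hand side. Hence $P(Y\ge N^{-\delta}\mu_N)\ge N^{-3\beta_1\delta}$ for large $N$.
Since $\delta$ is arbitrary, Lemma~\ref{lem-amp} proves the proposition for large $N$.
For bounded $N$, apply that lemma using $Y\ge w(I)$.\qed

\section{Proof of Proposition \ref{prop-fact}}\label{app-fact}

We have $\cI_N(\beta,s)=\hE F$, where $F=Y^{-1}(w/Y)^s\le1/Y$. Let
$k=\lfloor\sqrt N\rfloor$ and $R=R_k$.

\emph{Step 1: the distant cells.} Let $A_0^\beta=\sum_{j\le k}(e^{-V_j}\xi_j)^\beta$ be
the contribution of the cells outside $u_k$. We first show that, for all $r,\delta>0$,
\begin{equation}\label{eq-A0}
\hE(\mu_N/A_0)^r\le C_{r,\delta}N^\delta .
\end{equation}
By symmetry, suppose that $I\subset[0,1/2]$, and let $v=[3/4,1]$. Then
$A_0\ge e^{-V(v)}Y(v)$, which depends only on the multipliers that meet $v$. Under $P$,
$V(v)$ has all exponential moments, and $Y(v)$ has the law of $Y_{N-2}\ge cY_N$. Under
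$\hP(\cdot\mid I)$, the law of these multipliers has a density bounded in $L^{r'}$ for
some $r'>1$. Indeed, those among them that contain $I$ have intensity at most
$c_0\ln4$, and the others are affected only by the density $\chi$. H\"older's inequality
and Proposition~\ref{prop-lower} give Eq.~(\ref{eq-A0}). In particular $\hE F^2\le N^C$,
so events of negligible probability contribute negligibly to $\hE F$.

If $u_{2k}$ is at distance at least $2^{-3k/2}$ from the endpoints of $u_k$, let $A$ be
the value of $A_0$ after deletion of $\cE(u_{2k})$. Otherwise let $A=1$. The second case
has probability $O(2^{-k/2})$. In the first case, $A\ne A_0$ requires a multiplier of
$\cE(u_{2k})$ of length at least $2^{-3k/2}$, and these have intensity $O(2^{-k/2})$. By
the description of $\hP$ in Section~\ref{sec-walk} and H\"older's inequality,
$\hP(A\ne A_0)$ is negligible. So the event
\[
\Omega'=\Omega\cap\{A=A_0\ge N^{-1/20}\mu_N,\ V_{2k}\le N^{1/3}\}
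\]
has a negligible complement.

By the Markov property, $(A,V_0,\dots,V_{2k})$ is independent of the configuration
inside $u_{2k}$. Define
\[
\mathcal A=\{\uV_{2k}\ge-2L,\ V_{2k}\le N^{1/3},\ N^{-1/20}\mu_N\le A\le e^{4L}\},
\qquad
\Lambda_N=\kappa\,\hE[A^{-1}(V_{2k}+3L);\mathcal A].
\]
These do not depend on $s$.

\emph{Step 2: removal of the intermediate scales.} We distinguish two cases:
\begin{align*}
s\ge N^{-1/10}:&\qquad \bar n=N-k,\qquad
\widetilde F=w^s\big(A^\beta+(wR)^\beta\big)^{-(1+s)/\beta};\\
s<N^{-1/10}:&\qquad \bar n=N,\qquad \widetilde F=A^{-1}e^{-s(V_N+3L)}.
\end{align*}
Let $\mathcal M=\mathcal A\cap\{\uV_{\bar n}\ge-3L\}$. On $\Omega'$, if $\uV_N<-2L$ then
$Y\ge e^L$ by Eq.~(\ref{eq-spine}), and otherwise $\mathcal M$ holds. Thus
$\hE F=\hE[F;\mathcal M]$ up to a negligible term. On $\mathcal M$ we have
$\widetilde F\le1/A\le N^C$, so we may work on $\mathcal M\cap\Omega'$. There
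\begin{equation}\label{eq-FF}
F,\ \widetilde F\le N^{1/20}\mu_N^{-1}\,\omega_s(V_N).
\end{equation}
We split this event into three parts.
\begin{itemize}
\item If $\uV_N<-3L$, we are in the first case and $wR\ge e^L$. Both $F$ and
$\widetilde F$ are then at most $e^{-L}$.
\item If $\uV_N\ge-3L$ and $V_j\le3L$ for some $j\in[k,\bar n]$, we use
Eqs.~(\ref{eq-FF}) and (\ref{A6}). In the first case $k^{-1/2}=O(N^{-1/4})$, and in the
second we also have $1/H_s\le2N^{-1/10}$. The contribution of either function is
therefore at most $L^CN^{-1/20}\mu_N^{-1}N^{-3/2}H_s^2$.
\item On the remaining part, $V_j>3L$ for all $j\in[k,\bar n]$. The terms
$k<j\le\bar n$ of Eq.~(\ref{eq-spine}) are then negligible compared with $A^\beta$. In the
second case, $w\le e^{-2L}$ as well, and $s(|\ln A|+|\ln\chi|+3L)\to0$. In both cases
$F=(1+o(1))\widetilde F$.
\end{itemize}
By Eq.~(\ref{eq-Psi}), it now suffices to prove that, up to a negligible term,
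\begin{equation}\label{eq-goal}
\hE[\widetilde F;\mathcal M]=(1+o(1))N^{-3/2}\Psi_N(\beta,s)\Lambda_N .
\end{equation}
We condition on $(A,V_0,\dots,V_{2k})$, on the event $\mathcal A$, and put
$x=V_{2k}+3L\in[L,2N^{1/3}]$ and $y=V_{\bar n}+3L$. Then $y$ is the endpoint of a walk of
$\bar n-2k\sim N$ steps started from $x$, and $\mathcal M$ requires this walk to stay
non-negative.

\emph{Step 3: the case $s\ge N^{-1/10}$.} We condition further on $(R,U_k,\chi)$, which is
independent of this walk and of the previous conditioning. We may assume that
$|\ln\chi|\le L$ and $|U_k|+\ln R\le N^{1/3}$, since the complement is negligible by
Eq.~(\ref{eq-RM}). Put $y_0=U_k+3L+\ln(\chi R/A)$, so that $|y_0|\le2N^{1/3}$ and
$wR/A=e^{y_0-y}$. Then
\[
\widetilde F=A^{-1}R^{-s}f(y-y_0),\qquad f(z)=e^{-sz}(1+e^{-\beta z})^{-(1+s)/\beta}.
\]
The function $f$ satisfies $\int f=b(\beta,s)$, $|(\ln f)'|\le C$ and
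$f(z)\le\min(e^z,e^{-sz})$. In particular $\int|z|f(z)\,dz\le Cb/s$.

The range $y>N^{2/5}$ contributes negligibly to the conditional mean of
$f(y-y_0)\mathbf 1_{\mathcal M}$. By Eq.~(\ref{A2}), the range $y<L$ contributes
$O(xN^{-3/2}Lb)$. In between, we apply Eq.~(\ref{A4}) on intervals of length $h$, and let
$h\to0$ after $N\to\infty$. Since
$\int_0^\infty yf(y-y_0)\,dy=b\,[y_0^++O(1/s)]$, the conditional mean equals
\[
\kappa\,x\,N^{-3/2}\,b\,\big[(1+o(1))\,y_0^++O(L/s)\big].
\]
Now $|y_0^+-U_k^+|\le8L+\ln R$. Moreover, by Eq.~(\ref{eq-Rs}),
\[
\hE\big[R^{-s}(L/s+\ln R)\big]\le C(L/s)\,\hE R^{-s/2}\le CL^2s^{-2}k^{-1/2}
=O(L^2N^{-1/20}).
\]
So multiplying the bracket by $R^{-s}$ and averaging over $(R,U_k,\chi)$ gives
$(1+o(1))\Phi_k+o(1)$. This is $(1+o(1))\Phi$, by Proposition~\ref{prop-phi} and because
$\Phi\ge c$. Averaging over $(A,V_0,\dots,V_{2k})$ proves Eq.~(\ref{eq-goal}).

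\emph{Step 4: the case $s<N^{-1/10}$.} Here $\widetilde F=A^{-1}e^{-sy}$. Fix $D_1\ge1$. By
Eq.~(\ref{A2}), the range $y<L$ contributes $O(xN^{-3/2}L^2)=o(xN^{-3/2}H_s^2)$ to the
conditional mean of $e^{-sy}\mathbf 1_{\mathcal M}$. By Eq.~(\ref{A3}) and Markov's
inequality, the range $y>D_1\sqrt N$ contributes at most
\[
\frac{Cx\,e^{-s\sqrt N}}{D_1\sqrt N}\le\frac{C}{D_1}\,xN^{-3/2}H_s^2 .
\]
Eq.~(\ref{A4}) applies in between. Letting $D_1\to\infty$ after $N\to\infty$, we find that
the conditional mean is $(1+o(1))\kappa xN^{-3/2}\Psi_N(\beta,s)$. This proves
Eq.~(\ref{eq-goal}) in the second case.\qed

\begin{thebibliography}{99}
\bibitem{AS} E. A\"id\'ekon, Z. Shi, The Seneta--Heyde scaling for the branching random walk, Ann. Probab. 42 (2014).
\bibitem{AMBA} F. Angeletti, M. M\'ezard, E. Bertin, P. Abry, Linearization effect in multifractal analysis: Insights from the Random Energy Model, Physica D 240 (2011), arXiv:1012.3688.
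\bibitem{BacryMuzy} E. Bacry, J.-F. Muzy, Log-infinitely divisible multifractal processes, Comm. Math. Phys. 236 (2003).
\bibitem{BJ} J. Barral, X. Jin, On exact scaling log-infinitely divisible cascades, Probab. Theory Related Fields 160 (2014). Numbering as in arXiv:1208.2221.
\bibitem{BM} J. Barral, B. Mandelbrot, Multifractal products of cylindrical pulses, Probab. Theory Related Fields 124 (2002).
\bibitem{BRV} J. Barral, R. Rhodes, V. Vargas, Limiting laws of supercritical branching random walks, C. R. Math. 350 (2012).
\bibitem{BL} M. Biskup, O. Louidor, Full extremal process, cluster law and freezing for the two-dimensional discrete Gaussian free field, Adv. Math. 330 (2018).
\bibitem{BPZ} B. Bonnefont, M. Pain, O. Zindy, Branching Brownian motion versus Random Energy Model in the supercritical phase: overlap distribution and temperature susceptibility, arXiv:2404.02888.
\bibitem{CFL} X. Cao, Y. V. Fyodorov, P. Le Doussal, One step replica symmetry breaking and extreme order statistics of logarithmic REMs, SciPost Phys. 1 (2016).
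\bibitem{CHL} A. Cortines, L. Hartung, O. Louidor, The structure of extreme level sets in branching Brownian motion, Ann. Probab. 47 (2019).
\bibitem{Derrida} B. Derrida, Random-energy model: An exactly solvable model of disordered systems, Phys. Rev. B 24 (1981).
\bibitem{DS} B. Derrida, H. Spohn, Polymers on disordered trees, spin glasses, and traveling waves, J. Stat. Phys. 51 (1988).
\bibitem{Doney} R. A. Doney, Local behaviour of first passage probabilities, Probab. Theory Related Fields 152 (2012).
\bibitem{Feller} W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley, 1971.
\bibitem{Fyodorov} Y. V. Fyodorov, Pre-freezing of multifractal exponents in Random Energy Models with logarithmically correlated potential, arXiv:0903.2502.
\bibitem{GX} I. Grama, H. Xiao, Conditioned local limit theorems for random walks on the real line, arXiv:2110.05123 (October 2021 version).
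\bibitem{HS} Y. Hu, Z. Shi, Minimal position and critical martingale convergence in branching random walks, and directed polymers on disordered trees, Ann. Probab. 37 (2009).
\bibitem{KP} J.-P. Kahane, J. Peyri\`ere, Sur certaines martingales de Benoit Mandelbrot, Adv. Math. 22 (1976).
\bibitem{Kozlov} M. V. Kozlov, On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment, Theory Probab. Appl. 21 (1976).
\bibitem{Lorden} G. Lorden, On excess over the boundary, Ann. Math. Statist. 41 (1970).
\bibitem{Lyons} R. Lyons, A simple path to Biggins' martingale convergence for branching random walk, in: Classical and Modern Branching Processes, Springer, 1997.
\bibitem{Madaule} T. Madaule, Convergence in law for the branching random walk seen from its tip, J. Theoret. Probab. 30 (2017).
\bibitem{MPSTV} M. M\'ezard, G. Parisi, N. Sourlas, G. Toulouse, M. Virasoro, Replica symmetry breaking and the nature of the spin glass phase, J. Physique 45 (1984).
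\bibitem{Molchan} G. M. Molchan, Scaling exponents and multifractal dimensions for independent random cascades, Comm. Math. Phys. 179 (1996).
\bibitem{MG} C. Monthus, T. Garel, On the critical weight statistics of the Random Energy Model and of the Directed Polymer on the Cayley Tree, arXiv:cond-mat/0703017.
\bibitem{OW} M. Ossiander, E. C. Waymire, Statistical estimation for multiplicative cascades, Ann. Statist. 28 (2000).
\bibitem{Pain} M. Pain, The near-critical Gibbs measure of the branching random walk, Ann. Inst. H. Poincar\'e Probab. Statist. 54 (2018), arXiv:1703.09792.
\bibitem{Stone} C. Stone, A local limit theorem for nonlattice multi-dimensional distribution functions, Ann. Math. Statist. 36 (1965).
\bibitem{Wong} M. D. Wong, Pre-freezing transition in Boltzmann--Gibbs measures associated with log-correlated fields, arXiv:1711.11555.
\end{thebibliography}

\end{document}
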